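# GENERALIZATION ERROR OF SUPPORT VECTOR MACHINES: LIMITS OF DISTRIBUTION-FREE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many methods estimate the misclassification probability of a fitted support vector machine from its training sample and use the estimate for tuning. We show that, with random inputs, no method can do this reliably for all distributions. Consider the linear machine of Lee, Lin and Wahba with at least three classes, $n$ observations, dimension $d\ge 3n$, and no bound on the inputs. Every estimator errs by at least $1/8$, with probability at least $1/2-o(1)$, under some distribution. The same bound holds for the excess error of every rule that chooses between the tuning parameters $C$ and $3C$. Uniformly consistent estimation for this machine is possible if and only if $d=o(n)$. For the binary machine in sufficiently high dimension, with inputs in the unit ball and fixed $C\ge4$, every estimator has worst-case error of order at least $1/\log n$. In that setting the error of leave-one-out cross-validation can tend to one.

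**Key words and phrases:** Cross-validation, estimability, margins, minimax lower bound, multicategory classification, support vector.

## 1. Introduction

A support vector machine (SVM) is usually tuned by minimizing an estimate of its generalization error (GE). Besides cross-validation (CV), the available criteria include the span bound (Vapnik and Chapelle (2000)), the $\xi\alpha$-estimator (Joachims (2000)), and generalized approximate CV (Wahba, Lin and Zhang (2000)). Wang and Shen (2006) extended the covariance penalty of Efron (2004) to random inputs and multicategory classifiers, and applied it to SVMs. Their optimality theory assumes consistent initial estimates of the class probabilities, which are the quantities that margin classifiers are designed to avoid. This article asks whether any method can estimate the GE of an SVM without assumptions on the distribution.

There are reasons to expect that one can. The SVM solves a convex program, and its weights lie in the span of the inputs. Its margin loss can be estimated under sufficiently strong regularization (Bousquet and Elisseeff (2002)). Under a nondegeneracy condition, the number of support vectors determines the probability of a margin violation up to a small error, in any dimension (Campi and Garatti (2021)). For misclassification, however, these results give only upper bounds.

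The closest negative results are those of Gastpar, Nachum, Shafer and Weinberger (2024a, b), who asked which learning algorithms have an estimable GE. They showed that GE is not estimable for algorithms that learn parities, or that favor certain classes of nearly orthogonal functions. Feldman et al. (2026) gave an example that selects among exponentially many coordinates. Elder (2016) used error-correcting codes to produce related posterior uncertainty. These arguments require search abilities that the SVM is not known to have. Other lower bounds restrict the method of assessment, to uniform convergence or model-dependent bounds (Nagarajan and Kolter (2019), Bartlett and Long (2021)), to black-box tests (Luo and Barber (2024)), or to CV (Nachum, Urbanke and Weinberger (2026)).

We prove lower bounds for the SVM itself that hold for every estimator. For the multicategory machine in dimension proportional to the sample size, neither consistent estimation nor optimal tuning is possible uniformly over distributions. For the binary machine, no polynomial rate is possible even with bounded inputs, and the usual resampling estimators are not uniformly consistent. To our knowledge, these are the first results of this kind for the SVM. We do not settle whether some estimator is uniformly consistent, at a very slow rate, in the binary case.

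Section 2 sets up the problem and explains the construction. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Estimating Generalization Error

Let $(X_i,Y_i)_{i=1}^n$ be independent draws from a distribution $P$ on $\mathbb R^d\times\{1,\ldots,k\}$. The generalization error of a fitted classifier $\hat\phi$ is
$$GE(\hat\phi)=P\{(x,y):\hat\phi(x)\ne y\}.$$
An *estimator* $\widehat{GE}$ is any measurable, possibly randomized, function of the training sample. It may use full knowledge of the learning algorithm and any amount of refitting or data perturbation.

### 2.1. The classifiers

Let $H=\{f\in\mathbb R^k:\sum_jf_j=0\}$. The linear multicategory SVM of Lee, Lin and Wahba (2004) uses scores $f(x)=Wx+b$, where $b$ and the columns of $W$ lie in $H$. It minimizes
$$\frac{k-1}{2k}\|W\|^2+C\sum_{i=1}^n\sum_{j\ne Y_i}\Big(f_j(X_i)+\frac1{k-1}\Big)_+ , \tag{1}$$
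where all norms are Euclidean or Frobenius. The classifier is $\hat\phi_C(x)=\arg\max_jf_j(x)$, with ties going to the smallest index.

For $k=2$, code the two classes as $+1$ and $-1$, and write $f_1(x)=\langle w,x\rangle+b_1$. Then (1) is the usual criterion $\frac12\|w\|^2+C\sum_i(1-Y_if_1(X_i))_+$.

All our results hold both with the unpenalized intercept $b$ and with $b$ fixed at zero. Multiplying the inputs by $R$ has the same effect on the classifier as multiplying $C$ by $R^2$.

### 2.2. Motivation: A residual that the data cannot reveal

The values of a polynomial at $N$ sites determine an interpolant of degree less than $N$. They need not reveal whether this interpolant is accurate elsewhere. This is the principle of Shamir's (1979) secret sharing. We need an ordered version that works for all $N$ at once, because the number of observed sites will be random.

**Lemma 1.** *Fix positive integers $m,D$, and $\delta>0$. There exist positive numbers $A,\tau_0,\ldots,\tau_{D-1}$ with $\tau_{j+1}\le\tau_j/8$, fair bits $\xi_0,\ldots,\xi_{D-1}$, and a random polynomial $p$ with finitely many possible values, that have the following properties. Let $\sigma\subset\{1,\ldots,m\}$ have size $N<D$, and let $q(x)=\sum_{j<N}q_jx^j$ agree with $p$ on $\sigma$.*

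*(a) For every $c\in\{1,\ldots,m\}\setminus\sigma$, the residual $|p(c)-q(c)|$ is at most $\tau_N/2$ if $\xi_N=0$, and at least $4\tau_N$ if $\xi_N=1$.*

*(b) $q_j>\tau_j/(2A)$ for $j<N$.*

*(c) The conditional laws of $(p(c))_{c\in\sigma}$ given $\xi_N=0$ and given $\xi_N=1$ are within $\delta$ in total variation.*

We construct distributions under which the SVM computes $q$ and $\tau_N$. Its prediction at an unobserved site then depends on whether the residual is large compared with $\tau_N$. All unobserved sites respond to the same bit $\xi_N$, so the uncertainty does not average out.

The main obstacle is that interpolation requires equalities, whereas a hinge supplies only an inequality. Every observed site must be fitted, since an unused site would serve as a test point and reveal $\xi_N$.

With three or more classes, each observation carries at least two hinges. We use auxiliary observations to make these hinges oppose each other. Any sufficiently large random set of auxiliary observations will do, so the sites can keep a constant share of the probability.

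With two classes, each site needs its own auxiliary points, and all of them must appear in the sample. This costs a factor of $\log n$.

## 3. Theory

The dimension $d$ may depend on $n$. Let $\mathcal P_d$ be the set of distributions on $\mathbb R^d\times\{1,\ldots,k\}$. Let $\mathcal B_d$ be the subset under which $\|X\|\le1$.

**Theorem 1.** *Fix $k\ge3$ and $C>0$. Suppose that $d\to\infty$, and put $\nu=\min(n,\lfloor d/3\rfloor)$. Then*
$$\liminf_{n\to\infty}\ \inf_{\widehat{GE}}\ \sup_{P\in\mathcal P_d}\Pr\Big(|\widehat{GE}-GE(\hat\phi_C)|\ge\frac{\nu}{8n}\Big)\ge\frac12. \tag{2}$$
*Moreover, with the infimum taken over all data-dependent choices $\hat C\in\{C,3C\}$,*
$$\liminf_{n\to\infty}\ \inf_{\hat C}\ \sup_{P\in\mathcal P_d}\Pr\Big(GE(\hat\phi_{\hat C})\ge\min\{GE(\hat\phi_C),GE(\hat\phi_{3C})\}+\frac{\nu}{8n}\Big)\ge\frac12. \tag{3}$$

When $d\ge3n$, the proof gives a problem in which, with high probability, $GE(\hat\phi_C)$ is either zero or at least $1/4$. The sample carries asymptotically no information about which is the case. The theorem also identifies the dimensions in which estimation is possible.

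**Corollary 1.** *Fix $k\ge3$ and $C>0$. There are estimators with $\sup_{P\in\mathcal P_d}E|\widehat{GE}-GE(\hat\phi_C)|\to0$ if and only if $d/n\to0$. In that case the training error is such an estimator.*

Thus no correction for overfitting, whether by covariance penalty, perturbation or CV, enlarges the range of dimensions in which uniform consistency holds.

In the binary case the lower bound is smaller, but it holds for bounded inputs.

**Theorem 2.** *Let $k=2$, fix $C\ge4$, and suppose that $d\ge n/\log n$. Then*
$$\liminf_{n\to\infty}\ \inf_{\widehat{GE}}\ \sup_{P\in\mathcal B_d}\Pr\Big(|\widehat{GE}-GE(\hat\phi_C)|\ge\frac1{140\log n}\Big)\ge\frac12 .$$

An independent test sample achieves accuracy $\epsilon$ with $O(\epsilon^{-2})$ observations. By Theorem 2, a dimension-free guarantee of that accuracy from the training sample requires a sample size exponential in $1/\epsilon$.

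For common resampling methods, the binary error does not vanish at all. Take at most $n^{10}$ multisets of indices, chosen independently of the data, each containing at least $n/3$ distinct indices. Fit the SVM to each multiset, and record which of the $n$ observations each fit misclassifies. A *resampling estimator* is any function of the multisets and these records. This class includes the training error, leave-one-out CV and repeated $K$-fold CV. Apart from an event of vanishing probability, it also includes the out-of-bag and .632 bootstrap estimators.

**Theorem 3.** *Let $k=2$, fix $C\ge4$, and suppose that $d\ge3n^3$.*

*(a) There are $P_n\in\mathcal B_d$ under which the leave-one-out estimator satisfies $|\widehat{GE}-GE(\hat\phi_C)|\to1$ in probability.*

*(b) For every $\epsilon>0$ and every sequence of resampling estimators,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal B_d}\Pr\Big(|\widehat{GE}-GE(\hat\phi_C)|\ge\frac12-\epsilon\Big)\ge\frac12 .$$

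## 4. Summary and Discussions

Convexity and quadratic regularization do not make misclassification error estimable. For the multicategory SVM in high dimension, uniform guarantees for error estimation or tuning require assumptions on the distribution. This does not conflict with the theory of Wang and Shen (2006), which makes such assumptions. It shows that they cannot all be removed by finding a better estimator.

The results are worst-case statements for the linear kernel and random inputs. The hard distributions depend on $n$ and have coordinates of very different magnitudes, so they do not describe typical data. The target is the error of the machine fitted to the whole sample. A machine fitted to part of the sample can still be assessed on the remainder.

Two questions remain open. One is whether the bound in Theorem 2 can be raised to a constant. The other is whether Theorem 1 holds at fixed $C$ with inputs in the unit ball.

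## Appendix

**Proof of Lemma 1.** Let $A$ be a large integer. Constants in $O(\cdot)$ depend only on $m$ and $D$. Put $\tau_j=A^{3(D-j)}$. Independently for each $j$, draw a fair bit $\xi_j$, set $L_j=\tau_jA^{2\xi_j-1}$, and draw $\theta_j$ uniformly from the integers in $[L_j,2L_j)$. Let $p(x)=\sum_{j<D}\theta_jx^j$. Note that $L_l\le L_j/A$ whenever $l>j$.

The polynomial $q$ is the remainder of $p$ on division by the monic integer polynomial $\omega(x)=\prod_{c\in\sigma}(x-c)$. Hence there are integers $r_{jl}$, depending only on $\sigma$, such that
$$q_j=\theta_j+\sum_{l\ge N}r_{jl}\theta_l=\theta_j+O(L_j/A),\qquad j<N.$$
This gives (b). Next, $p(c)-q(c)=\theta_N\omega(c)+O(L_N/A)$, and $1\le|\omega(c)|\le m^D$ for $c\notin\sigma$. This gives (a).

Finally, condition on all the bits and on $(\theta_l)_{l\ge N}$. Then $(q_j)_{j<N}$ is uniform on a product of integer intervals of lengths $L_j$, each translated by an integer of size $O(L_j/A)$. Its law is within $O(1/A)$ of the untranslated law, which does not involve $\xi_N$. Since $q$ determines $p$ on $\sigma$, (c) follows. ∎

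The next lemma lets us add prescribed offsets to the scores. Let $v_l\in H$ have entry $1$ in position $l$ and $-1/(k-1)$ elsewhere. The vectors $-v_j$, $j\ne l$, form a basis of $H$ and sum to $v_l$.

Suppose that each point $(x_i,y_i)$ of a sample has an *offset* $o_i\in H$. A *certificate* for $W$ consists of multipliers $\alpha_{ij}\in[0,C]$, $j\ne y_i$, such that
$$W=\sum_i\Lambda_ix_i^T,\qquad \Lambda_i=-\sum_{j\ne y_i}\alpha_{ij}v_j. \tag{4}$$
We also require $\alpha_{ij}=0$ when $(Wx_i+o_i)_j<-1/(k-1)$, and $\alpha_{ij}=C$ when $(Wx_i+o_i)_j>-1/(k-1)$.

**Lemma 2.** *There is a constant $K$, depending only on $k$, with the following property. Suppose that $W$ has a certificate, and that $\zeta>0$ satisfies*
$$\zeta^{-2}\ge K\Big(\Big\|\sum_i\Lambda_i\Big\|+\Big\|\sum_i\Lambda_io_i^T\Big\|\Big). \tag{5}$$
*Replace each input $x_i$ by $(x_i,\zeta o_i)$. For each $l$, add at least $\zeta^{-2}/C$ copies of the "anchor" input $(0,\zeta v_l)$ with label $l$. Then (1) has a unique solution on this sample, with or without intercept, and its score at $(x,\zeta o)$ is $Wx+o$ for every $x$ and every $o\in H$.*

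**Proof of Lemma 2.** Let $\Pi$ be the projection onto $H$, and let $\gamma=(k-1)/k$. The $j$th column of $\Pi$ is $\gamma v_j$. The subgradient conditions for (1) therefore say that the weight matrix has a certificate with all offsets equal to $b$. When $b$ is free, they also require the $\Lambda_i$ to sum to zero.

We verify these conditions for the matrix $(W,\Pi/\zeta)$ and $b=0$. Anchor $l$ has score $v_l$, so all its hinges are at their kinks. Assign to its copies the total
$$\Gamma_l=\gamma^2\Big(\zeta^{-2}\Pi-\sum_i\Lambda_io_i^T\Big)v_l-\frac1k\sum_i\Lambda_i .$$
Since $\sum_lv_l=0$ and $\gamma^2\sum_lv_lv_l^T=\Pi$, we have
$$\sum_l\Gamma_l+\sum_i\Lambda_i=0,\qquad \zeta\sum_l\Gamma_lv_l^T+\zeta\sum_i\Lambda_io_i^T=\Pi/\zeta .$$
By (5), the coordinates of $\Gamma_l$ in the basis $(-v_j)_{j\ne l}$ are $\zeta^{-2}(\gamma^2+O(1/K))$. They lie in $(0,\zeta^{-2})$ for large $K$. Dividing them equally among the copies gives multipliers in $(0,C)$, which proves optimality.

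The weight matrix is unique by strict convexity. Multipliers in $(0,C)$ force the anchor hinges to be at their kinks in every solution, so $b=0$. ∎

In the constructions below, the support points are indexed by a finite set, with probabilities that do not depend on $p$. The *pattern* is the sequence of sampled indices. We write $\sigma$ for the set of observed sites and $N=|\sigma|$. For fixed $n$, there are finitely many patterns and polynomials. Auxiliary constants can therefore be chosen one after another, each to work for all of them.

In Theorems 1 and 2, the sample is a function of the pattern and $(p(c))_{c\in\sigma}$. We take $\delta=1/n$ in Lemma 1. By part (c), given any pattern with $N<D$,
$$\text{every guess of }\xi_N\text{ based on the sample is wrong with probability at least }(1-1/n)/2. \tag{6}$$

**Proof of Theorem 1.** By rescaling the inputs, it suffices to construct the distributions for the parameters $C_0$ and $3C_0$, where $C_0$ may depend on $n$.

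*Step 1: The distributions.* There are $m=2\nu$ sites, each of probability $0.15/n$. Thus $EN\sim2\nu(1-e^{-0.15})<0.28\nu$. Apply Lemma 1 with $D=\lceil0.3\nu\rceil$. Let $J$ be the set of integers within $\nu^{2/3}$ of $EN$, so that $J\subset[1,D-1]$ for large $n$.

Use orthonormal vectors $e_0$, $e_c$ $(1\le c\le m)$, $e'_j$ $(0\le j<D)$ and $e''_j$ $(j\in J)$. With the $k$ coordinates added by Lemma 2, the dimension is at most $3\nu\le d$. Put
$$h=(0,1,-1,0,\ldots,0)^T=\gamma(v_2-v_3),\qquad \pi_c=\frac{(-1)^c}{10\nu}.$$
The constants $L,\kappa,B,C_0$ will be chosen in that order. The support has four kinds of points.

1. *Sites.* Site $c$ has label 1, and its input and offset are
$$x_c=e_c+\pi_ce_0+\sum_{j<D}L^{D-j}c^je'_j,\qquad o_c=-2\pi_cv_1-\kappa p(c)h .$$

2. *Gates.* The gate for an inequality $\langle a,z\rangle\ge\beta$ has label 2 and input $-z$. Its offset has first entry $\beta-1/(k-1)$ and entries $-B$ in positions $3,\ldots,k$. The second entry makes the sum zero. Total probability $0.03\nu/n$ is divided equally among the gates for
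$$\langle a,e_0\rangle\ge2,\qquad \Big\langle a,\sum_{c=1}^me_c+(\kappa\tau_j)^{-1/2}e''_j\Big\rangle\ge j+1\quad(j\in J). \tag{7}$$
Total probability $0.65\nu/n$ goes to *null gates*, for the inequalities $\langle a,z\rangle\ge0$. Here $z$ follows a finitely supported law on $\mathrm{span}(e'_j)=\mathbb R^D$, specified below.

3. *A sensor.* It has label 1, input $e_0/(C_0\sqrt\nu)$, offset zero, and probability $\sqrt\nu/n$.

4. *Anchors.* The $k$ anchors share the remaining probability equally.

By Wendel (1962), $M$ independent standard normal vectors in $\mathbb R^D$ lie in a common half-space through the origin with probability $\Pr(\mathrm{Bin}(M-1,1/2)\le D-1)$. Hence the nonnegative combinations of $\lceil0.64\nu\rceil$ such vectors fill $\mathbb R^D$ with probability tending to one. This positive spanning property is open. Rounding the normal law to a sufficiently large and fine finite grid therefore gives a law with the same property, and we use it for the null gates.

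Call a pattern *good* if:

- $N\in J$, and at least $0.85\nu$ sites of each parity are unobserved;
- every gate in (7) is observed, and the observed null gates positively span $\mathbb R^D$;
- the sensor count $n_s$ lies in $[0.9\sqrt\nu,1.1\sqrt\nu]$, and each anchor appears at least $0.01\nu/k$ times.

The site occupancy indicators are negatively correlated, and $e^{-0.15}>0.86$. Chebyshev's inequality gives the first condition with probability tending to one. Each of the $O(\nu^{2/3})$ gates in (7) has expected count at least $0.01\nu^{1/3}$, so binomial tail bounds give the others. From now on the pattern is good.

Let $F=n_s/\sqrt\nu$ when the tuning parameter is $C_0$, and $F=3n_s/\sqrt\nu$ when it is $3C_0$. We construct a certificate for a matrix of the form
$$W=v_1a^T+hu^T .$$

*Step 2: The vector $u$ interpolates.* Let $u$ be the least-norm solution of $\langle u,x_c\rangle=\kappa p(c)$, $c\in\sigma$. Then $u=\sum_{c\in\sigma}\delta_cx_c$ with $\delta_c=\langle u,e_c\rangle$, and $u/\kappa$ does not depend on $\kappa$.

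The vector $\kappa\sum_{j<N}q_jL^{j-D}e'_j$ is also a solution, so $\|u\|/\kappa=O(L^{N-D-1})$ as $L\to\infty$. It follows that the contributions to $\langle u,x_c\rangle/\kappa$ from $e_0$, $e_c$ and the $e'_j$ with $j\ge N$ tend to zero. What remains is a polynomial in $c$ of degree less than $N$. Its values on $\sigma$ tend to those of $p$, so it tends to $q$. Fix $L$ so that
$$\|u\|\le\kappa,\qquad |\langle u,x_c\rangle/\kappa-q(c)|\le\tau_N/4\quad\text{for all }c. \tag{8}$$

*Step 3: The vector $a$ computes the threshold.* For $(t,s)\in[0,1/4]\times[2,4]$, put
$$\alpha_c=1-\pi_c(s-2)-t\quad(c\in\sigma),\qquad T=\sum_{c\in\sigma}\alpha_c+mt,\qquad \mu_j=\kappa\tau_j(j+1-T)_+ .$$
Then $0.5\le\alpha_c\le1.2$ and $|\sum_{c\in\sigma}\pi_c\alpha_c|\le0.12$. Since $F\le3.3$, for small $\kappa$ Brouwer's theorem gives a solution in this rectangle of
$$t=\sum_{j\in J}\mu_j,\qquad s=\max\Big(2,\ F+\sum_{c\in\sigma}\pi_c\alpha_c\Big). \tag{9}$$

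Give the gate indexed by $j$ in (7) the multiplier $\mu_j$. Give the first gate in (7) the multiplier $s-F-\sum_{c\in\sigma}\pi_c\alpha_c\ge0$. By positive spanning, the observed null gates can be given nonnegative multipliers for which
$$a=\sum_{c\in\sigma}\alpha_cx_c+\sum_{\text{gates }g}\mu_gz_g+Fe_0$$
has no component along the $e'_j$. Its remaining coordinates are
$$\langle a,e_0\rangle=s,\qquad \langle a,e_c\rangle=t+\alpha_cI(c\in\sigma),\qquad \langle a,e''_j\rangle=\mu_j(\kappa\tau_j)^{-1/2}.$$
Every gate inequality therefore holds, with equality whenever its multiplier is positive.

*Step 4: The scores of the sites.* An observed site has score $Wx_c+o_c=v_1$. An unobserved site has score
$$\big(t+\pi_c(s-2)\big)v_1+\big(\langle u,x_c\rangle-\kappa p(c)\big)h .$$
It is classified correctly if
$$\frac{k}{k-1}\big(t+\pi_c(s-2)\big)>|\langle u,x_c\rangle-\kappa p(c)|, \tag{10}$$
and incorrectly if the reverse strict inequality holds.

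At $C_0$ we have $F\le1.1$, so $s=2$. As $\kappa\to0$, (9) gives $t=O(\kappa)$, then $T\to N$, and then
$$t/\kappa\to\sum_{j\in J,\ j\ge N}\tau_j(j+1-N)\in[\tau_N,1.31\tau_N].$$
By (8) and Lemma 1(a), the right side of (10) is at most $0.75\kappa\tau_N$ if $\xi_N=0$, and at least $3.75\kappa\tau_N$ if $\xi_N=1$. For small $\kappa$, all unobserved sites are thus classified correctly if $\xi_N=0$, and all incorrectly if $\xi_N=1$.

At $3C_0$ we have $F\ge2.7$, so $s\ge2.5$. For small $\kappa$, the sign of $\pi_c$ decides (10), and the misclassified sites are exactly the unobserved odd ones. Fix $\kappa\le1/4$ small enough for both conclusions.

*Step 5: The certificate.* Assign $\Lambda=\alpha_cv_1+\delta_ch$ to one copy of each observed site. Its multipliers are $\alpha_c$ or $\alpha_c\pm\gamma\delta_c$. They are positive by (8), and all its hinges are at their kinks.

Assign $\Lambda=-\mu_gv_1$ to one copy of each observed gate. The first score of a gate is $-1/(k-1)-(\langle a,z\rangle-\beta)$, which is consistent with this multiplier by Step 3. Choose $B$ so large that every gate in the support has scores below $-1/(k-1)$ in positions $3,\ldots,k$ and is assigned to class 2. Further copies of sites and gates receive zero multipliers.

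None of these quantities depends on $C_0$. Choose $C_0\ge1$ larger than all these multipliers and than the sum of $\|\Lambda\|(1+\|o\|)$ over the sites and gates.

The sensor has score $(sv_1+\langle u,e_0\rangle h)/(C_0\sqrt\nu)$. It is classified correctly, and all entries of its score exceed $-1/(k-1)$ for large $n$. Each copy therefore receives $\Lambda=C_0v_1$ or $3C_0v_1$, according to the tuning parameter. Together the copies contribute $Fv_1e_0^T$ to (4), which now holds.

The sum of the two norms in (5) is at most $6C_0\sqrt\nu$. Take $\zeta^{-2}=6KC_0\sqrt\nu$. A good pattern contains enough anchors for large $n$, so Lemma 2 shows that the SVM has exactly the scores computed above.

*Step 6: Conclusion.* Let $M_+$ and $M_-$ be the total probabilities of the unobserved even and odd sites. Each is at least $0.85\nu\cdot0.15/n>\nu/(8n)$. We have shown that
$$GE(\hat\phi_{C_0})=\xi_N(M_++M_-),\qquad GE(\hat\phi_{3C_0})=M_- .$$
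An estimate with error below $\nu/(8n)$ identifies $\xi_N$. So does a choice of tuning parameter with excess error below $\nu/(8n)$. By (6), each fails with probability at least $1/2-o(1)$, averaged over $p$. Some value of $p$ attains at least this average, which proves (2) and (3). ∎

**Proof of Corollary 1.** For fixed $k$, the error sets of linear classifiers are Boolean combinations of a bounded number of half-spaces, so they have VC dimension $O(d)$. The expected uniform deviation between training error and GE is then $O(\sqrt{d/n})$. Conversely, if $d/n$ is bounded away from zero along a subsequence, then so is $\nu/n$, and (2) applies. ∎

For $k=2$ we use scalar scores and offsets, and labels $y=\pm1$. A certificate is then $w=\sum_i\alpha_iy_ix_i$ with $\alpha_i\in[0,C]$. When all margins $y_i(\langle w,x_i\rangle+o_i)$ are at least one, the only further requirement is that $\alpha_i=0$ where the margin exceeds one. In the next two proofs, the augmented inputs have norm at most $\sqrt2$, and the certificates are valid for all $C\ge2$. Dividing the inputs by $\sqrt2$ gives the statements for the unit ball and $C\ge4$.

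**Proof of Theorem 2.** Apply Lemma 1 with $D=m=\lfloor n/(12\log n)\rfloor$, and consider sets $\sigma$ with $N<m$.

*Step 1: A program that interpolates.* Let $V$ exceed every possible value of $|p(c)|$ and $|q(c)|$. Split $r\in\mathbb R^{3m}$ into blocks $(r_{c1},r_{c2},r_{c3})$. Let $\rho_c$ be the unit vector supported on block $c$ whose first two entries are $1/2$ and $p(c)/(2V)$, and whose third entry is positive. Put $r^*=\sum_{c\in\sigma}\rho_c$.

Let $U$ have coordinates $u_0,\ldots,u_{m-1}$, $t$, and one slack $s_g$ for each inequality below. Write $Q_j=L^{-j-1}u_j$ and $Q(c)=\sum_jQ_jc^j$. Consider the $3m$ inequalities
$$\pm\big(Q(c)-2Vr_{c2}\big)+V(1-2r_{c1})+L^{-m-1}s_g\ge0\quad(1\le c\le m), \tag{11}$$
$$t+2AQ_j-\tau_j+L^{-m-1}s_g\ge0\quad(0\le j<m). \tag{12}$$
Their coefficients do not depend on $p$. Let $U^*$ be their least-norm solution when $r=r^*$.

By Lemma 1(b), the choice $Q=q$, $t=\tau_N$, $s=0$ is feasible, and its norm is $O(L^N)$ as $L\to\infty$. Hence, at $U^*$, the slack terms and the $Q_j$ with $j\ge N$ tend to zero. Then (11) for $c\in\sigma$ forces $Q\to q$. Given the other coordinates, $t$ is the smallest nonnegative number allowed by (12), so $t\to\tau_N$. We can therefore fix $L$ so that, at $U^*$ and for every $c\notin\sigma$:

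- both inequalities (11) for $c$ are strict;
- the two numbers $t\pm(Q(c)-p(c))$ are both positive if $\xi_N=0$, and have opposite signs if $\xi_N=1$.

*Step 2: The distributions.* After multiplication by a positive constant, write (11) and (12) as $\langle a_g,U\rangle+\langle b_g,r\rangle+\beta_g\ge0$ with $\|a_g\|\le1$. The slacks make the $a_g$ linearly independent. Also write $t\pm(Q(c)-p(c))=\langle a_c^\pm,U\rangle+\beta_c^\pm$. The following points all have label $+1$.

- Gate $g$ has input $(\epsilon b_g,a_g)$, offset $1+\epsilon\beta_g$, and probability $1/(6m)$.
- Site $c$ consists of two points, with inputs $(\rho_c,\epsilon^3a_c^\pm)$ and offsets $\epsilon^4\beta_c^\pm$. Each has probability $1/(2n)$.

The two anchors share the remaining probability equally. A site is observed if either of its points is drawn. With probability tending to one, all gates are observed, each anchor appears at least $n/10$ times, and at least $0.35m$ sites are unobserved. Fix such a pattern.

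*Step 3: The SVM solves the program.* Let $w=(r,z)$ have least norm subject to margin at least one at all observed gates and site points. We let $\epsilon\to0$ with everything else fixed.

Choose $U'$ with $\langle a_g,U'\rangle=1$ for all $g$. The vector $((1+\epsilon^3)r^*,\ \epsilon U^*+\epsilon^2U')$ is feasible for small $\epsilon$, and its squared norm is $N+\epsilon^2\|U^*\|^2+O(\epsilon^3)$. In particular, $w$ is bounded. The site constraints then give $\langle r,\rho_c\rangle\ge1-O(\epsilon^3)$ for $c\in\sigma$, so $\|r\|^2\ge N+\|r-r^*\|^2-O(\epsilon^3)$. Therefore
$$\|r-r^*\|^2+\|z\|^2\le\epsilon^2\|U^*\|^2+O(\epsilon^3).$$
Thus $r\to r^*$. Every limit point of $z/\epsilon$ satisfies (11) and (12) at $r^*$ and has norm at most $\|U^*\|$. Hence $z/\epsilon\to U^*$.

The Karush–Kuhn–Tucker conditions give nonnegative multipliers, vanishing on strict constraints and on unobserved points, such that
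$$r=\sum_{c,\pm}\alpha_c^\pm\rho_c+\epsilon\sum_g\alpha_gb_g,\qquad z=\sum_g\alpha_ga_g+\epsilon^3\sum_{c,\pm}\alpha_c^\pm a_c^\pm .$$
The $\rho_c$ are orthonormal and the $a_g$ are independent. It follows that $\alpha_g=O(\epsilon)$, and that $\alpha_c^++\alpha_c^-\to1$ for $c\in\sigma$. For small $\epsilon$, this is a certificate for every $C\ge2$, and the sum of the norms in (5) is at most an absolute constant times $m$. Lemma 2 applies with $\zeta^{-2}=n/10$ for large $n$. The augmented inputs have norm at most $\sqrt2$.

*Step 4: Conclusion.* If $c\notin\sigma$, the two gates that involve block $c$ are strict for small $\epsilon$, so their multipliers vanish. Block $c$ of $r$ is therefore exactly zero. The two points of site $c$ then have scores
$$\epsilon^4\big(\langle a_c^\pm,U^*\rangle+\beta_c^\pm+o(1)\big).$$
All other support points have positive margin. By Step 1,
$$GE(\hat\phi_C)=\xi_N\frac{m-N}{2n},\qquad\text{where }\ \frac{m-N}{2n}\ge\frac{0.175\,m}{n}\ge\frac1{70\log n}$$
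for large $n$. The theorem follows from (6). ∎

**Proof of Theorem 3.** We make the SVM compute an arbitrary sign function of $N$. Kearns and Ron (1999) used artificial algorithms with similar parity-type behavior to defeat leave-one-out CV.

Take $m=2n^3$ equally likely sites, with total probability $1-3n^{-0.1}$. Let $J=\{j_0,\ldots,j_1\}$ be the integers within $n^{0.6}$ of $n-3n^{0.9}$. Let $g$ be any $\pm1$-valued function on the integers with $g(T)=1$ for $T\le j_0$. For $j_0\le j<j_1$, put $\Delta_j=g(j+1)-2g(j)+g(j-1)$ and $\chi_j=\mathrm{sign}(\Delta_j)$. For integers $T\le j_1$,
$$g(T)=1+\sum_j\Delta_j(T-j)_+=\beta+\lambda T+\sum_j\Delta_j\big(\chi_j(j-T)\big)_+, \tag{13}$$
where $\lambda=\sum_j(\Delta_j)_+$ and $\beta=1-\sum_jj(\Delta_j)_+$.

Use orthonormal vectors $e_0,e_c,e''_j$, and put $\eta_j=(\kappa|\Delta_j|)^{1/2}$.

- Site $c$ has label $y_c=(-1)^c$, input $y_c(e_c+\sqrt{\kappa\lambda}\,e_0)$, and offset $y_c\kappa\beta$.
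- Gate $j$ has label $+1$, input $e''_j+\eta_j\chi_j\sum_{c=1}^me_c$, and offset $1-\eta_j\chi_jj$.

The gates share probability $n^{-0.1}$ equally, and each anchor has probability $n^{-0.1}$.

With probability tending to one, the sampled sites are distinct and $j_0+2\le N\le j_1$. By exponential tail bounds and a union bound, the following also hold, with probability tending to one, for the full sample and for every resample. All gates are present, each anchor appears at least $n^{0.8}$ times, and the labels of the distinct sites sum to at most $n^{2/3}$ in absolute value.

Consider one such training set, with $N'$ distinct sites. Give one copy of each site the multiplier $\alpha$, and one copy of gate $j$ the multiplier $\mu_j=\eta_j(\chi_j(j-T))_+$. Here $T=N'\alpha+mt$, and $(\alpha,t)$ solves
$$t=\kappa\sum_j\Delta_j\big(\chi_j(j-T)\big)_+,\qquad \alpha=1-\psi,\qquad \psi=t+\kappa\lambda N'\alpha+\kappa\beta .$$
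For small $\kappa$, Brouwer's theorem gives a solution in $[1/2,3/2]\times[-1/4,1/4]$.

Under the resulting $w$, a training site has margin $\alpha+\psi=1$, and every other site has margin $\psi$. Gate $j$ has margin $1+\mu_j+\eta_j\chi_j(T-j)\ge1$, with equality when $\mu_j>0$. We thus have a certificate. For small $\kappa$ the norms in (5) are $O(n^{2/3})$, so Lemma 2 applies with $\zeta^{-2}=n^{0.8}$, and all inputs have norm at most $\sqrt2$.

As $\kappa\to0$, we have $t\to0$, $\alpha\to1$ and $T\to N'$. By (13), $\psi/\kappa\to g(N')$. For small $\kappa$, the fit therefore makes no errors if $g(N')=1$. If $g(N')=-1$, it misclassifies exactly the sites outside its training set. In particular,
$$GE(\hat\phi_C)=(1-o(1))\,I(g(N)=-1).$$

For (a), let $g$ alternate on $J$. The leave-one-out estimate is then $(N/n)I(g(N-1)=-1)=(1-o(1))I(g(N)=1)$.

For (b), let $g(T)$, $j_0<T\le j_1$, be independent fair signs. A fit with $N'=N$ misclassifies no sample point. Given the pattern and the multisets, all the records are therefore determined by $(g(T))_{T<N}$, and so they are independent of $g(N)$. The estimator then misses GE by at least $1/2-o(1)$ with conditional probability at least $1/2$. Averaging over $g$ completes the proof. ∎
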